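# Uniformly Robust Estimators of Variance Components under Cellwise Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite $\tau$-estimators for linear mixed models are built from pairs of coordinates. The known lower bounds for their breakdown point approach $1/2$ when whole units are contaminated and $1/4$ when single cells are. These bounds concern the norm of the vector of variance components at a fixed sample. We ask how much contamination still allows the Kullback-Leibler error of the fitted covariance matrix to stay bounded over the whole model. We find the exact answer, among all estimators, for every convex cone of covariance matrices. For variance components it is given by a fractional chromatic number of the design. In a balanced design it is half the smallest ratio of degrees of freedom to number of levels in the ANOVA table. For a polynomial growth curve with $r$ random coefficients and $p$ occasions it is $(p-r)/(2p)$. One estimator attains this limit for all mixtures of outlying units and cells. Its maximum bias has the optimal order at every contamination level, and it is fully efficient on clean data. For the composite $\tau$-estimator the corresponding limit is zero in models with random slopes or crossed effects with interaction, even under classical contamination.

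## 1 Introduction

The aim of this paper is to determine how many outlying cells the variance components of a linear mixed model can tolerate. Under the Classical Contamination Model (CCM), in which entire units are replaced, high breakdown estimation in these models is well understood. See Copt and Victoria-Feser (2006), Lopuhaä (2022) and Lopuhaä, Gares and Ruiz-Gazen (2023), and also Müller and Uhlig (2001) for the one-way layout. Under the Independent Contamination Model (ICM) of Alqallaf et al. (2009), individual cells are replaced, and a small rate of contamination can affect most units. Agostinelli and Yohai (2014) addressed this with composite S- and $\tau$-estimators, which minimize a sum of robust scales computed on pairs of coordinates. They gave lower bounds for the breakdown point which, for suitable covariates, approach $1/2$ under the CCM and $1/4$ under the ICM. Ghosh, Agostinelli and Basu (2026) extend the composite approach to other models.

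Those bounds guarantee that the vector of estimated variance components neither vanishes nor explodes. They allow a single component, such as the error variance, to collapse. They also allow the relative error to grow without limit as the true variance ratios vary. Both events are penalized by the Kullback-Leibler divergence, the loss used in the simulations of Agostinelli and Yohai. It is therefore natural to ask up to what level of contamination this loss can be bounded over the parameter space, and whether pairs of coordinates suffice.

The closest results that we know concern other parameters. For an unstructured covariance matrix, Raymaekers and Rousseeuw (2023) bound the cellwise implosion breakdown point of affine equivariant estimators by about $1/p$. Their cellwise MCD avoids this bound by placing a floor on the eigenvalues (Raymaekers and Rousseeuw, 2024; see Hubert, Raymaekers and Rousseeuw, 2026, for a review). Such a floor gives no control of the relative error when a true eigenvalue lies far below it. Davies and Gather (2005) discuss the difficulty of interpreting breakdown points without a large group of transformations. Breakdown bounds that depend on the design are known for fixed effects (Müller, 1995). Liu et al. (2021) study the mean of data lying in a subspace, using a coupling distance for cellwise corruption. Our lower bound uses couplings of this kind within the two-point argument of Donoho and Liu (1988) and He and Simpson (1993).

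We show that the answer is governed by one combinatorial constant $\kappa$ of the covariance structure. Suppose that a fraction $a$ of the units and a fraction $\varepsilon$ of the cells in each column are replaced. Then a bounded loss is possible if and only if
$$a+\varepsilon/\kappa<1/2 .$$
No equivariance is assumed, and there is no condition on the covariates. The critical fraction of cells, $\kappa/2$, is $1/5$ for the autism model of Agostinelli and Yohai and $1/8$ for their crossed design. In both models the critical fraction for the composite $\tau$-estimator is zero.

Section 2 gives the notation and defines $\kappa$. Section 3 treats the composite $\tau$-estimator. Section 4 defines a new estimator and Section 5 states its optimality. Section 6 computes $\kappa$, Section 7 contains examples and Section 8 concludes. The proofs are in the Appendix.

## 2 Model and Notation

We observe
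$$y_i=x_i\beta+u_i,\qquad 1\le i\le n,$$
where the $u_i$ are independent $N_p(0,\Sigma)$ and $p\ge2$. The $x_i$ are arbitrary fixed $p\times k$ matrices, except in Theorem 3. The matrix $\Sigma$ belongs to a convex cone $\mathcal S$ of positive definite matrices. The main examples are the variance components model
$$\Sigma=\sum_{h=0}^J\sigma_h^2V_h,\qquad V_0=I,\quad V_h=z_hz_h^\top,\quad \sigma_0^2>0,\quad\sigma_h^2\ge0, \tag{1}$$
and the random coefficients model
$$\Sigma=\eta I+Z\Psi Z^\top,\qquad \eta>0,\quad \Psi\succeq0, \tag{2}$$
where $Z$ is $p\times r$ of rank $r$, with $1\le r<p$. Here $\preceq$ is the positive semidefinite order. The *unrestricted* version of either model drops the sign conditions on $\sigma_1^2,\dots,\sigma_J^2$ or on $\Psi$, while keeping $\Sigma$ positive definite. This is the parameter set $\Gamma$ of Agostinelli and Yohai.

For $K\subset\{1,\dots,p\}$, we write $y^K$ and $x^K$ for the rows indexed by $K$, and $A_K$ for the principal submatrix of $A$. When $K=\{j,l\}$ we write $y^{jl}$, $x^{jl}$ and $A_{jl}$. We put $m(y,\mu,A)=(y-\mu)^\top A^{-1}(y-\mu)$, with value $0$ for empty vectors.

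### 2.1 Maximum bias

We measure error by the metric
$$d(A,B)=\max_{v\ne0}\left|\log\frac{v^\top Av}{v^\top Bv}\right|.$$
The Kullback-Leibler divergence is proportional to the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $B^{-1}A$. It is therefore bounded exactly when $d$ is bounded.

A cell consists of $y_{ij}$ and the $j$-th row of $x_i$. Given the clean sample $T$, let $\mathcal T_{a,\varepsilon}(T)$ be the set of samples obtained by replacing at most $an$ units and, in addition, at most $\varepsilon n$ cells for each $j$. The cases $\varepsilon=0$ and $a=0$ are the neighborhoods that Agostinelli and Yohai use for the CCM and the ICM.

**Definition 1.** The *maximum bias* $\mathcal B(\widehat\Sigma;a,\varepsilon)$ of a sequence of estimators is the infimum of the numbers $M$ such that
$$\lim_{n\to\infty}\ \sup_{\beta,\ \Sigma\in\mathcal S}P\Big(\sup_{\check T\in\mathcal T_{a,\varepsilon}(T)}d(\widehat\Sigma(\check T),\Sigma)>M\Big)=0 .$$
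The *uniform breakdown point* under the ICM is the infimum of the $\varepsilon$ with $\mathcal B(\widehat\Sigma;0,\varepsilon)=\infty$. Under the CCM it is the infimum of the $a$ with $\mathcal B(\widehat\Sigma;a,0)=\infty$.

Outer probabilities are understood where needed. For affine equivariant estimators of multivariate scatter, the supremum over the parameters has no effect. It matters in mixed models, where regression and scale equivariance do not remove the dependence on the variance ratios.

### 2.2 Determining families

**Definition 2.** A family $\mathcal K$ of subsets of $\{1,\dots,p\}$ is *determining* if there is $L<\infty$ such that, for all $A,B\in\mathcal S$,
$$A_K\preceq B_K\ \text{ for all }K\in\mathcal K\quad\Longrightarrow\quad A\preceq LB .$$
Otherwise the family is *blind*.

There are finitely many families, so we fix one $L\ge1$ that serves for all determining ones. The subsets of the members of a blind family again form a blind family. Being determining is stronger than identifying $\Sigma$: the pairs always identify $\Sigma$, but they are often blind.

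**Definition 3.** Let
$$\kappa=\min\ \max_{1\le j\le p}P(j\notin K),$$
where the minimum is over the random sets $K$ whose possible values form a blind family.

Thus $\kappa$ is the smallest rate of deletion per column that can leave only a blind family of subvectors. The family $\{\emptyset\}$ is blind, and no blind family contains $\{1,\dots,p\}$. Hence $1/p\le\kappa\le1$.

## 3 Bias of the Composite $\tau$-Estimator

Let $\rho_1,\rho_2$ be continuous and nondecreasing on $[0,\infty)$, with value $0$ at $0$ and supremum $1$. Let $0<b<1$. For a candidate $(\beta,\Sigma)$ put $\Sigma^*_{jl}=\Sigma_{jl}/|\Sigma_{jl}|^{1/2}$ and $m_i^{jl}=m(y_i^{jl},x_i^{jl}\beta,\Sigma_{jl}^*)$. Define $s_{jl}$ and $\tau_{jl}$ by
$$\frac1n\sum_i\rho_1(m_i^{jl}/s_{jl})=b,\qquad \tau_{jl}=\frac{s_{jl}}n\sum_i\rho_2(m_i^{jl}/s_{jl}).$$
The composite $\tau$-estimator minimizes $\sum_{j<l}\tau_{jl}$ over $\beta$ and over $\mathcal S$ or a larger set of covariance matrices. This determines $\widehat\Sigma_\tau$ up to a scalar factor, whose choice is irrelevant below.

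We assume that $\rho_2(v)/v$ is nonincreasing. This is the usual monotonicity condition for $\tau$-scales, written for squared distances. The functions recommended by Agostinelli and Yohai are concave and so satisfy it. The choice $\rho_2=\rho_1$ gives the composite S-estimator.

The first theorem shows that a few outlying units can move the estimator to any matrix whose $2\times2$ blocks are close to the true ones. Put $N=p(p-1)/2$.

**Theorem 1.** *Let $0<\delta\le b/N$, and let $\Sigma,A\in\mathcal S$ satisfy $\Sigma_{jl}\preceq A_{jl}\preceq(1+\delta)\Sigma_{jl}$ for all $j<l$. If $\Sigma$ is the true matrix, the responses of at most $N\delta n$ units can be replaced so that*
$$\widehat\Sigma_\tau/\operatorname{tr}\widehat\Sigma_\tau\to A/\operatorname{tr}A\quad\text{in probability.}$$
*Consequently, if the family of pairs is blind, the uniform breakdown point of $\widehat\Sigma_\tau$ is zero under both the CCM and the ICM.*

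The effect also occurs at a fixed parameter. In model (2), suppose that $\Psi$ is positive definite and that any two rows of $Z$ are linearly independent. Put
$$\delta=\eta\big/\min_{j<l}\lambda_{\min}\big((Z\Psi Z^\top)_{jl}\big),$$
and suppose $N\delta\le b$. Theorem 1 applies to $A=(1+\delta)(\eta'I+Z\Psi Z^\top)$ for every $0<\eta'\le\eta$. Hence a fraction $N\delta$ of outlying units can make the estimated ratios $\widehat\Psi/\widehat\eta$ arbitrarily large. This fraction is small when the error variance is small relative to the random effects. There is no conflict with the bounds of Agostinelli and Yohai, since the norm of $(\eta',\Psi)$ stays away from $0$ and $\infty$ as $\eta'\to0$.

## 4 A Cell-Trimmed Determinant Estimator

A *pattern* is a sequence $\mathbf D=(D_1,\dots,D_n)$ of subsets of $\{1,\dots,p\}$, marking some cells in each unit. Define
$$\operatorname{cost}(\mathbf D)=\frac1n\min_{\mathcal I\subset\{1,\dots,n\}}\Big(\#\mathcal I+\frac1\kappa\max_j\#\{i\notin\mathcal I:\ j\in D_i\}\Big). \tag{3}$$
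The cells replaced in a sample of $\mathcal T_{a,\varepsilon}(T)$ form a pattern of cost at most $a+\varepsilon/\kappa$.

Let $\widetilde\Sigma$ be any estimator with values in $\mathcal S$, for instance maximum likelihood. The new estimator is defined in three steps.

**(A)** Call $(\theta,A,\mathbf D)$ *feasible* if $\theta\in\mathbb R^k$, $A\in\mathcal S$, $\operatorname{cost}(\mathbf D)\le1/2$ and
$$\frac1n\sum_{i=1}^n m\big(y_i^{K_i},x_i^{K_i}\theta,A_{K_i}\big)\le p,\qquad K_i=D_i^c. \tag{4}$$
Let $(\widehat\beta_0,\widehat\Sigma_0)$ come from a feasible triple whose determinant $|A|$ is at most twice the infimum. If the infimum is zero, take any feasible triple.

**(B)** With $\Phi$ the standard normal distribution function, put
$$\widehat\sigma(v)=\inf_\theta\frac{\operatorname{med}_i|v^\top(y_i-x_i\theta)|}{\Phi^{-1}(3/4)},\qquad \Delta(A)=\sup_{v\neq0}\Big|\log\frac{v^\top Av}{\widehat\sigma^2(v)}\Big| .$$
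Choose $\widehat\Sigma_1\in\mathcal S$ with $\Delta(\widehat\Sigma_1)\le\inf_{\mathcal S}\Delta+n^{-1/8}$. Take $\widehat\Sigma_1=\widetilde\Sigma$ whenever $\widetilde\Sigma$ satisfies this inequality.

**(C)** Put $\widehat\Sigma=\widehat\Sigma_1$ if $d(\widehat\Sigma_1,\widehat\Sigma_0)\le M_0$, and $\widehat\Sigma=\widehat\Sigma_0$ otherwise. The constant $M_0$ depends only on $\mathcal S$ and is given in Appendix C.

Step (A) provides the breakdown point. It descends from the MCD of Rousseeuw (1985), and the limit on deletions per column is also used in the cellwise MCD. The cellwise MCD, however, uses the determinants of the retained blocks $A_{K_i}$. Step (A) uses the full determinant, whatever cells are deleted, and needs no floor on the eigenvalues.

Steps (B) and (C) provide small bias and efficiency. They borrow from the projection estimators of Maronna, Stahel and Yohai (1992) and from the distance constraint of Maronna and Yohai (2015). None of the steps uses $a$ or $\varepsilon$.

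## 5 Uniform Breakdown Point

**Theorem 2.** *Let $\mathcal S$ be any convex cone of positive definite matrices, let $a,\varepsilon\ge0$, and put $\omega=a+\varepsilon/\kappa$.*

*(i) If $\omega\ge1/2$, every estimator has infinite maximum bias. If $\omega<1/2$, every estimator has maximum bias at least*
$$\frac1p\log\frac1{1-2\omega}.$$

*(ii) There is a constant $c$, depending only on $\mathcal S$, such that the estimator of Section 4 satisfies*
$$\mathcal B(\widehat\Sigma;a,\varepsilon)\le c\log\frac1{1-2\omega}\qquad\text{whenever }\omega<1/2 .$$

*(iii) If $d(\widetilde\Sigma,\Sigma)=O_P(n^{-1/2})$ on clean samples, then $P(\widehat\Sigma=\widetilde\Sigma)\to1$ on clean samples.*

The largest possible uniform breakdown point is therefore $\kappa/2$ under the ICM and $1/2$ under the CCM. The estimator $\widehat\Sigma$ attains both, and it can be given the asymptotic distribution of maximum likelihood. The proof of (i) changes only the responses, and it uses pairs of covariance matrices that do not depend on $n$.

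Step (A) also protects the fixed effects under the following assumptions.

**A1** The $x_i$ are i.i.d. copies of a matrix $x$ with finite second moments, independent of the errors. Each linear function of $x$ is either almost surely zero or almost surely nonzero.

**A2** With $H(\theta)=E(x\theta\theta^\top x^\top)$, we have $\Sigma+H(\theta)\in\mathcal S$ for all $\theta$ and all $\Sigma\in\mathcal S$.

For example, both hold in model (2) when $x$ consists of $Z$ and further columns with i.i.d. centered normal entries.

**Theorem 3.** *Assume A1, A2 and $a+\varepsilon/\kappa<1/2$. There is $M<\infty$ such that, with probability tending to one uniformly in $(\beta,\Sigma)$, every sample in $\mathcal T_{a,\varepsilon}(T)$ gives*
$$(\widehat\beta_0-\beta)^\top E(x^\top\Sigma^{-1}x)(\widehat\beta_0-\beta)\le M .$$

So far the positions of the outlying cells have been arbitrary. Suppose now that each cell is selected independently with probability $\varepsilon$, independently of the data, and that the selected cells may be replaced by any values. Define the maximum bias as in Definition 1, with this neighborhood.

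Let $\pi_\varepsilon$ be the law of the set of cells selected in one unit. Let $\varepsilon_{\rm ind}$ be the smallest $\varepsilon$ for which two sets $C,C'$, each with law $\pi_\varepsilon$, can be coupled so that the possible values of $(C\cup C')^c$ form a blind family. The minimum exists by compactness, and $\kappa/2\le\varepsilon_{\rm ind}\le1/2$.

**Theorem 4.** *With independently selected cells, an estimator with finite maximum bias exists if and only if $\varepsilon<\varepsilon_{\rm ind}$.*

## 6 Computation of $\kappa$

In model (1), let $U_h$ be the column space of $V_h$. For $S\subset\{0,\dots,J\}$ put $U_S=\sum_{g\in S}U_g$. An *$(h,S)$-contrast* is a vector orthogonal to $U_S$ but not to $U_h$. Such vectors exist exactly when $U_h\not\subset U_S$, and we consider only these pairs $(h,S)$.

Call a set of coordinates *$(h,S)$-free* if it does not contain the support of any $(h,S)$-contrast. Let $\chi_{hS}$ be the fractional chromatic number of the hypergraph of these supports. This is the least total weight that can be placed on free sets so that every coordinate is covered with weight at least one. We put $\chi_{hS}=\infty$ if this is impossible.

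**Theorem 5.** *(i) In model (1), a family is determining if and only if, for each $(h,S)$, it has a member that is not $(h,S)$-free. Consequently*
$$\kappa=1-\frac1{\min_{h,S}\chi_{hS}} .$$

*(ii) In model (2), a family is determining if and only if it has a member on which the rows of $Z$ are linearly dependent and a member on which they have rank $r$. If any $r$ rows of $Z$ are linearly independent, then $\kappa=1-r/p$.*

*(iii) Let $V$ be positive semidefinite, with null space spanned by a vector that has no zero entry. If $I+tV\in\mathcal S$ for all $t\ge0$, then the proper subsets form a blind family and $\kappa=1/p$.*

For balanced designs the chromatic numbers have a closed form. Let the coordinates be indexed by all combinations of several subscripts, each taking at least two values. Effect $h$ carries a set $E_h$ of subscripts, and $z_h$ is the indicator matrix of its $q_h$ levels. The sets $E_h$ are distinct, and $E_0$ contains all subscripts. This covers balanced crossed and nested designs.

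Put $S_h=\{g:E_g\not\supset E_h\}$ and
$$\nu_h=\dim(U_h+U_{S_h})-\dim U_{S_h},\qquad \lambda_h=\sum_{g:\,E_g\supset E_h}\frac p{q_g}\,\sigma_g^2 .$$
Thus $\nu_h$ is the number of degrees of freedom of effect $h$ within a unit, adjusted for the random effects that do not contain it. The number $\lambda_h$ is its expected mean square.

**Theorem 6.** *In a balanced design, the largest uniform breakdown point under the ICM is*
$$\frac\kappa2=\min_{0\le h\le J}\frac{\nu_h}{2q_h}.$$
*For estimating $\lambda_h$ alone, with loss $|\log(\widehat\lambda_h/\lambda_h)|$, the largest uniform breakdown point is $\nu_h/(2q_h)$.*

## 7 Examples

Table 1 follows from Theorems 5 and 6. By Theorem 1, the composite $\tau$-estimator has uniform breakdown point zero in each row where the pairs are blind.

| Model | Optimal value $\kappa/2$ | Pairs |
|---|---|---|
| Random intercept | $(p-1)/(2p)$ | determining |
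| Polynomial growth curve at distinct times, $2\le r<p$ | $(p-r)/(2p)$ | blind |
| $F\times G$ crossed with interaction, $H\ge2$ replicates | $\frac12\min\{\frac{(F-1)(G-1)}{FG},\frac{H-1}H\}$ | blind |
| Unrestricted version of any of these, $p\ge3$ | $1/(2p)$ | blind |

*Table 1. Largest uniform breakdown point under the ICM.*

If the pairs are determining, then for every blind family there is a pair contained in none of its members. Hence $\kappa/2\ge1/4$. The constant $1/4$ of Agostinelli and Yohai is therefore attainable in all such models. It is optimal for a random intercept with $p=2$.

### 7.1 Growth curves

The autism model of Agostinelli and Yohai has a random quadratic in age, observed at five ages. Thus $r=3$, $p=5$ and $\kappa/2=1/5$.

For any polynomial growth curve, a family is blind exactly when all its members have at most $r$ elements. So $\varepsilon_{\rm ind}$ is the least $\varepsilon$ that permits $\#(C\cup C')\ge p-r$ almost surely. It is necessary and sufficient to couple the two sizes so that their sum is at least $p-r$, because $C$ and $C'$ can then be taken from opposite ends of a random ordering. By stochastic ordering, this is possible exactly when
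$$F_\varepsilon(s)+F_\varepsilon(p-r-1-s)\le1,\qquad 0\le s\le p-r-1,$$
where $F_\varepsilon$ is the binomial $(p,\varepsilon)$ distribution function. For the autism model the threshold solves $(1-\varepsilon)^4(2+3\varepsilon)=1$, so $\varepsilon_{\rm ind}\approx0.216$.

### 7.2 Crossed effects

The model equation in the Monte Carlo study of Agostinelli and Yohai has random part $a_f+b_g+c_{fg}+e_{fgh}$, with $F=G=2$ and $H=3$. Theorem 6 gives $1/4$ for the mean square of each main effect, $1/8$ for the interaction and $1/3$ for the error. No estimator of $\Sigma$ can therefore exceed $1/8$. The pairs are blind because an interaction contrast needs four cells.

The matrix $V_3$ printed in that study corresponds to a third main effect in place of the interaction. With that reading the optimum is $1/4$, and the pairs are still blind.

### 7.3 Negative components

Theorem 5(iii) applies to the unrestricted models. With a random intercept, take $V=I-\mathbf 1\mathbf 1^\top/p$. In the crossed model take $V=I-(P_a+P_b)/2$, where $P_a$ and $P_b$ project onto the column spaces of the two main effects.

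Allowing a negative intercept variance thus lowers the optimum from $(p-1)/(2p)$ to $1/(2p)$. The calculation of Section 7.1, with $p-r$ replaced by $1$, gives $\varepsilon_{\rm ind}=1-2^{-1/p}$. This is the rate at which half of the units are affected, which Alqallaf et al. (2009) identified as the limit of the usual affine equivariant estimators. Here it is the limit for all estimators, even in a model with only two covariance parameters.

## 8 Conclusions

The fraction of outlying cells that variance components can tolerate depends on the design of the random effects. In balanced designs it can be read from the ANOVA table. Pairs of coordinates identify the covariance matrix, but with random slopes or crossed interactions they do not control its relative error. The composite $\tau$-estimator then has infinite maximum bias at every positive contamination level. Minimizing the full determinant, under a constraint on the retained cells, attains the optimal level.

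The constants in the two bias bounds of Theorem 2 depend on the model and have not been matched. Step (A) is a combinatorial problem, and we have not developed a fast algorithm for it.

## Appendix A. Auxiliary Results

We use two standard facts. First, if $A\preceq B\preceq tA$ are positive definite of order $s$, a comparison of densities gives
$$N_s(0,B)\ge t^{-s/2}N_s(0,A)\quad\text{as measures.} \tag{5}$$

Second, let $w_1,\dots,w_n$ be independent random vectors, and let $\mathcal Q$ be the class of sets $\{g\le0\}$ with $g$ a polynomial of degree at most two. The Vapnik-Chervonenkis inequality gives
$$E\sup_{Q\in\mathcal Q}\Big|\frac1n\sum_i\big(1\{w_i\in Q\}-P(w_i\in Q)\big)\Big|=O\big(\sqrt{\log n/n}\big), \tag{6}$$
with a constant depending only on the dimension. See Devroye and Lugosi (2001, Chapters 3 and 4). The proof by symmetrization does not require identical distributions.

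Let $\Omega_n$ be the event that the supremum in (6), for $w_i=(u_i,x_i)$, is at most $n^{-1/4}$, and that $n^{-1}\sum_iu_i^\top\Sigma^{-1}u_i\le2p$. Then $P(\Omega_n)\to1$ uniformly in the parameters and covariates. Put $G(s)=2\Phi(s)-1$.

**Lemma 1.** *On $\Omega_n$ the following hold for all $\theta$ and all $v$ with $v^\top\Sigma v=1$.*

*(i) For $s\ge0$, the fraction of indices with $|v^\top(y_i-x_i\theta)|\le s$ is at most $G(s)+n^{-1/4}$. For $\theta=\beta$ it is at least $G(s)-n^{-1/4}$.*

*(ii) If $n^{-1/4}\le\alpha/4$ and $\#\mathcal I\ge\alpha n$, then $n^{-1}\sum_{i\in\mathcal I}(v^\top(y_i-x_i\theta))^2\ge\alpha^3/32$.*

**Proof.** A normal variable of variance one falls in $[-s,s]$ with probability at most $G(s)$, with equality when it is centered. This gives (i). Since $G(s)\le s$, at most $\alpha n/2$ residuals have absolute value at most $\alpha/4$. So at least $\alpha n/2$ of those indexed by $\mathcal I$ exceed $\alpha/4$ in absolute value, which gives (ii). ∎

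Given patterns $\mathbf C$ and $\mathbf D$, call a set $K$ *$\alpha$-frequent* if $(C_i\cup D_i)^c=K$ for at least $\alpha n$ indices $i$.

**Lemma 2.** *Compute costs by (3) with any $\kappa'>0$ in place of $\kappa$. Suppose that $\operatorname{cost}(\mathbf C)\le\omega<1/2$ and $\operatorname{cost}(\mathbf D)\le1/2$, and put $\alpha=2^{-p}(1/2-\omega)$. Then there is a random set $K$, taking only $\alpha$-frequent values, with $\max_jP(j\notin K)<\kappa'$.*

**Proof.** Let $\mathcal I$ be the union of the two index sets attaining the minima in (3). Let $s=\max_j\#\{i\notin\mathcal I:j\in C_i\cup D_i\}$. Then $\#\mathcal I+s/\kappa'\le(\omega+1/2)n$.

Fewer than $2^p\alpha n=(1/2-\omega)n$ units have a set $(C_i\cup D_i)^c$ that is not $\alpha$-frequent. After removing these units and those in $\mathcal I$, more than $s/\kappa'$ units remain. Take $K=(C_i\cup D_i)^c$ with $i$ uniform among them. ∎

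**Lemma 3.** *In step (A), replace the condition $\operatorname{cost}(\mathbf D)\le1/2$ by $\mathbf D\in\mathcal D$, where $\mathcal D$ is any class of patterns. Suppose that the contaminated cells lie in a pattern $\mathbf C\in\mathcal D$, and that for every $\mathbf D\in\mathcal D$ the $\alpha$-frequent sets form a determining family. Then on $\Omega_n$, if $n^{-1/4}\le\alpha/4$,*
$$d(\widehat\Sigma_0,\Sigma)\le p\log(128pL/\alpha^3).$$

**Proof.** Let $(\theta,A,\mathbf D)$ be feasible for the contaminated sample. Let $K$ be $\alpha$-frequent, and let $v$ be supported on $K$ with $v^\top\Sigma v=1$.

In each unit with $(C_i\cup D_i)^c=K$, the cells of $K$ are clean and retained. By the Cauchy-Schwarz inequality, $(v^\top(y_i-x_i\theta))^2$ is at most $v^\top Av$ times the $i$-th distance in (4). Summing over these units and using Lemma 1(ii) gives $\alpha^3/32\le p\,v^\top Av$.

Thus $\Sigma_K\preceq(32p/\alpha^3)A_K$ on a determining family. Hence $\Sigma\preceq\lambda A$, where $\lambda=32pL/\alpha^3$. In particular, the infimum in step (A) is positive.

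Deleting coordinates cannot increase a Mahalanobis distance, so $(\beta,2\Sigma,\mathbf C)$ is feasible. Therefore $|\widehat\Sigma_0|\le2^{p+1}|\Sigma|$. The eigenvalues of $\Sigma^{-1}\widehat\Sigma_0$ are at least $1/\lambda$ and have product at most $2^{p+1}$. Each is therefore at most $2^{p+1}\lambda^{p-1}\le(4\lambda)^p$. ∎

**Lemma 4.** *Let $\mathcal K$ be blind, $t>1$ and $\delta>0$. There are $A,B\in\mathcal S$ with $A\preceq B\preceq tA$ and $d(A,B)=\log t$, such that $B_K\preceq(1+\delta)A_K$ for all $K\in\mathcal K$.*

**Proof.** By Definition 2 there are $A',A\in\mathcal S$ such that $A'_K\preceq A_K$ on $\mathcal K$ and $\lambda=\max_v v^\top A'v/v^\top Av\ge(t-1)/\delta$. Take $B=A+(t-1)A'/\lambda$. ∎

**Lemma 5.** *Let $K$ be a random set with $\max_jP(j\notin K)\le\kappa'$, and let $t>1$ satisfy $1-t^{-p/2}<2(a+\varepsilon/\kappa')$. There is $\delta>0$ with the following property. Suppose that $A\preceq B\preceq tA$, and that $B_K\preceq(1+\delta)A_K$ for all possible values of $K$. Then clean samples $T,T'$, with the same $\beta$ and covariates and with covariance matrices $A,B$, can be coupled so that*
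$$P\big(\mathcal T_{a,\varepsilon}(T)\cap\mathcal T_{a,\varepsilon}(T')\ne\emptyset\big)\to1 .$$

**Proof.** Put $\xi=t^{-p/2}$ and $\varphi=(1-\xi)/(2a+2\varepsilon/\kappa')<1$. By (5), $N(0,B)=\xi N(0,A)+(1-\xi)R$ for a probability measure $R$. Write $R_K$ for its marginal on $K$ and TV for total variation distance. A second use of (5) gives
$$(1-\xi)\,\mathrm{TV}(R_K,N(0,A_K))=\mathrm{TV}(N(0,B_K),N(0,A_K))\le p\delta/2 . \tag{7}$$

Generate the error pairs $(u_i,u_i')$ independently as follows.

- With probability $\xi$, take $u_i=u_i'\sim N(0,A)$.
- With probability $2\varphi a$, draw $u_i\sim N(0,A)$ and $u_i'\sim R$ independently, and call the unit marked.
- With probability $2\varphi\varepsilon/\kappa'$, draw $K$. Then draw $u_i\sim N(0,A)$ and $u_i'\sim R$ with their coordinates in $K$ maximally coupled.

The three probabilities sum to one, and the marginal laws are $N(0,A)$ and $N(0,B)$. By (7), a unit is unmarked and has $u_{ij}\ne u_{ij}'$ with probability at most $2\varphi\varepsilon+p\delta/2$. If $\varepsilon>0$, choose $\delta$ so that this is less than $2\varepsilon$. If $\varepsilon=0$, the probability is zero.

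Form a sample from the odd units of $T$ and the even units of $T'$. By the law of large numbers it lies in both neighborhoods with probability tending to one. ∎

## Appendix B. The Composite $\tau$-Estimator

**Proof of Theorem 1.** By (5),
$$\mu_{jl}=(1+\delta)N(0,A_{jl})-N(0,\Sigma_{jl})$$
is a nonnegative measure of mass $\delta$. Replace each $u_i$, independently with probability $N\delta/(1+N\delta)$, by a vector generated as follows. Choose a pair $(j,l)$ uniformly, draw these two coordinates from $\mu_{jl}/\delta$, and draw the others independently from $N(0,n^2)$. With probability tending to one, at most $N\delta n$ units are replaced. On the exceptional event we may leave the sample unchanged, which does not affect convergence in probability.

For the resulting errors $\check u_i$, the law of $\check u_i^{jl}$ is $wN(0,A_{jl})$ plus a nonnegative measure with density $O(1/n)$. Here $w=(1+\delta)/(1+N\delta)$, so $1-w<b$.

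Fix a pair and let $Q$ be positive definite of order $2$ with $|Q|=1$. Put $G_Q(t)=P(z^\top Q^{-1}z\le t)$ for $z\sim N(0,A_{jl})$. Let $\widehat G(t;\theta,Q)$ be the fraction of units with $m(\check u_i^{jl},x_i^{jl}(\theta-\beta),Q)\le t$.

The ellipse $\{z:z^\top Q^{-1}z\le t\}$ has area $\pi t$. By Anderson's inequality, translating it cannot increase its probability under $N(0,A_{jl})$. By (6), with probability tending to one, we have for all pairs and all $t,\theta,Q$
$$\widehat G(t;\theta,Q)\le wG_Q(t)+O(t/n)+n^{-1/4},\qquad \widehat G(t;\beta,Q)\ge wG_Q(t)-n^{-1/4}. \tag{8}$$
It suffices to prove convergence along any sequence of samples satisfying (8).

Put $Q_0=A^*_{jl}$. Among sets of a given area, the upper level set of the normal density has strictly the largest probability. Hence $G_Q(t)<G_{Q_0}(t)$ for all $t>0$ when $Q\ne Q_0$.

For $e=1,2$, the sample average of $\rho_e(m_i^{jl}/s)$ equals $1-\int\widehat G(su;\theta,Q)\,d\rho_e(u)$. Define
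$$R_e(s,Q)=1-w\int G_Q(su)\,d\rho_e(u).$$
The function $R_1(\cdot,Q_0)$ decreases continuously and strictly from $1$ to $1-w$. It therefore equals $b$ at a unique $s_0$. By (8) and bounded convergence, at the candidate $(\beta,A)$ we have
$$s_{jl}\to s_0,\qquad \tau_{jl}\to\tau_{jl}^0:=s_0R_2(s_0,Q_0).$$

Now consider the estimator. Pass to a subsequence along which, for every pair, its normalized block either converges to some $Q$ or has norm tending to infinity. In the second case the ellipses lie in strips of vanishing width, and we put $G_Q=0$. By (8) and Fatou's lemma, the lower limit of the average of $\rho_e(m_i^{jl}/s)$ is at least $R_e(s,Q)$.

For $s<s_0$ we have $R_1(s,Q)>b$, so eventually $s_{jl}>s$. Since $s\mapsto s\rho_2(m/s)$ is nondecreasing, it follows that $\liminf\tau_{jl}\ge sR_2(s,Q)$. Letting $s\uparrow s_0$ gives
$$\liminf\tau_{jl}\ge s_0R_2(s_0,Q)\ge\tau_{jl}^0 .$$
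The last inequality is strict unless the block converges to $Q_0$. The estimator has total loss no larger than that of $(\beta,A)$, so every normalized block converges to $A_{jl}^*$. These blocks determine the ratios of the diagonal entries and all correlations. This proves the first assertion.

Suppose now that the pairs are blind. Apply Lemma 4 with $\delta$ small and $t$ large, and call the two matrices $\Sigma$ and $A$. The ratio $v^\top Av/v^\top\Sigma v$ has maximum $t$ and minimum at most $1+\delta$. Every positive multiple of $A$ is therefore at distance at least $\frac12\log(t/(1+\delta))$ from $\Sigma$.

Since $t$ is arbitrary, the maximum bias is infinite for every $a>0$. The same holds for every $\varepsilon>0$, because $\mathcal T_{\varepsilon,0}(T)\subset\mathcal T_{0,\varepsilon}(T)$. ∎

## Appendix C. Uniform Breakdown Point

**Proof of Theorem 2.** (i) The case $\omega=0$ is trivial. Otherwise let $K$ attain the minimum in Definition 3, and take $t>1$ with $t^{-p/2}>1-2\omega$. Choose $\delta$ by Lemma 5, and then $A,B$ by Lemma 4.

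At a sample common to the two neighborhoods, any estimate is at distance at least $\frac12\log t$ from $A$ or from $B$. So the maximum bias is at least $\frac12\log t$. If $\omega\ge1/2$, let $t\to\infty$. Otherwise let $t\uparrow(1-2\omega)^{-2/p}$.

(ii) Work on $\Omega_n$ with $n$ large. By Lemma 2 and Definition 3, the hypothesis of Lemma 3 holds with $\alpha=2^{-p}(1/2-\omega)$. Hence, for every contaminated sample,
$$d(\widehat\Sigma_0,\Sigma)\le M(\omega):=p\log\frac{2^{3p+10}pL}{(1-2\omega)^3}. \tag{9}$$

Suppose first that $\omega\le1/(8p)$. At most $(a+p\varepsilon)n\le p\omega n$ units are affected. Put $\zeta=p\omega+n^{-1/4}$, which is at most $1/4$ for large $n$. For $v^\top\Sigma v=1$, Lemma 1(i) gives
$$G^{-1}(\tfrac12-\zeta)\le G^{-1}(\tfrac12)\,\widehat\sigma(v)\le G^{-1}(\tfrac12+\zeta).$$
Thus $\Delta(\Sigma)\le c_1\zeta$ for an absolute constant $c_1$, and
$$d(\widehat\Sigma_1,\Sigma)\le\Delta(\widehat\Sigma_1)+\Delta(\Sigma)\le2c_1\zeta+n^{-1/8}.$$
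Take $M_0=M(1/4)+c_1+1$. Then step (C) returns $\widehat\Sigma_1$, and the maximum bias is at most $2c_1p\omega$.

For $1/(8p)<\omega<1/2$, step (C) and (9) give $d(\widehat\Sigma,\Sigma)\le M(\omega)+M_0$. On its range of $\omega$, each of the two bounds is at most a constant times $\log(1/(1-2\omega))$.

(iii) On clean samples, with probability tending to one,
$$\Delta(\widetilde\Sigma)\le c_1n^{-1/4}+d(\widetilde\Sigma,\Sigma)\le n^{-1/8}.$$
Step (B) then selects $\widetilde\Sigma$. Step (C) returns it, by the argument for (ii) with $\omega=0$. ∎

**Proof of Theorem 3.** Let $\alpha=2^{-p}(1/2-\omega)$ and $\theta=\widehat\beta_0-\beta$. Let $K$ be $\alpha$-frequent for the contamination pattern and the pattern chosen in step (A). Let $\mathcal I$ be the set of units in which $K$ occurs, and take $v$ supported on $K$ with $v^\top\Sigma v=1$. On $\Omega_n$, (4) and (9) give
$$\frac1n\sum_{i\in\mathcal I}(v^\top x_i\theta)^2\le\frac2n\sum_{i\in\mathcal I}\big[(v^\top(y_i-x_i\widehat\beta_0))^2+(v^\top u_i)^2\big]\le2pe^{M(\omega)}+4p=:c_2 .$$

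The linear functions $\ell$ with $E\ell(x)^2=1$, identified when almost surely equal, form a compact set. By A1 none of them has an atom at zero. Hence there is $s>0$ with $P(\ell(x)^2\le s)\le\alpha/4$ for all of them. By (6), with probability tending to one, each of them satisfies $\ell(x_i)^2\le s$ for at most $\alpha n/2$ indices.

It follows that $v^\top H(\theta)v\le c_3:=2c_2/(\alpha s)$. Thus $(\Sigma+H(\theta))_K\preceq(1+c_3)\Sigma_K$ on a determining family. By A2, $H(\theta)\preceq L(1+c_3)\Sigma$. The loss equals $\operatorname{tr}(\Sigma^{-1}H(\theta))$, which is at most $pL(1+c_3)$. ∎

**Proof of Theorem 4.** Let $\varepsilon<\varepsilon_{\rm ind}$. We claim that some $\alpha>0$ has the following property. For every joint law of $(C,C')$ whose marginals are within total variation $\alpha$ of $\pi_\varepsilon$, the values of $(C\cup C')^c$ with probability at least $\alpha$ form a determining family.

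If not, take counterexamples with $\alpha\to0$. Pass to a subsequence along which the joint laws converge and the blind family is constant. The limit has marginals $\pi_\varepsilon$, and under it $(C\cup C')^c$ takes its values in that family. This contradicts $\varepsilon<\varepsilon_{\rm ind}$.

Let $\mathcal D$ consist of the patterns whose empirical law is within $\alpha$ of $\pi_\varepsilon$. The selected pattern belongs to $\mathcal D$ with probability tending to one. Lemma 3 then gives a finite maximum bias.

Now let $\varepsilon\ge\varepsilon_{\rm ind}$. A coupling of the required kind exists, since cells can be added at random to $C$ and $C'$. Apply Lemma 4 to its blind family, with any $t>1$ and $\delta=n^{-2}$.

For each unit draw $(C_i,C_i')$. Then draw $u_i\sim N(0,A)$ and $u_i'\sim N(0,B)$, maximally coupled on $(C_i\cup C_i')^c$. Each clean sample is independent of its own pattern. By (5), all units agree on these sets with probability at least $1-p/(2n)$.

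On this event, the sample that uses $y'_{ij}$ for $j\in C_i$ and $y_{ij}$ elsewhere is an allowed contamination of both clean samples. The maximum bias is therefore at least $\frac12\log t$ for every $t$. ∎

## Appendix D. Computation of $\kappa$

**Lemma 6.** *Let $V,V'\succeq0$, with $I+tV$ and $I+tV'$ in $\mathcal S$ for all $t\ge0$. Suppose that there are vectors $v$ with $V'v=0$ and $Vv\neq0$, but that none is supported on a member of $\mathcal K$. Then there is $c>0$ with $V_K\preceq cV'_K$ for all $K\in\mathcal K$, and $\mathcal K$ is blind.*

**Proof.** For $K\in\mathcal K$, the null space of $V'_K$ is contained in that of $V_K$. This gives $c$. Hence $(I+tV)_K\preceq(I+ctV')_K$ on $\mathcal K$. At a vector $v$ as in the statement, the ratio of the two full quadratic forms tends to infinity with $t$. ∎

**Proof of Theorem 5.** (i) Put $V_S=\sum_{g\in S}V_g$. A family of $(h,S)$-free sets is blind by Lemma 6, applied with $V=V_h$ and $V'=V_S$.

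Conversely, suppose that for each $(h,S)$ some contrast $v_{hS}$ is supported on a member of $\mathcal K$. Normalize it by $v_{hS}^\top V_hv_{hS}=1$. Choose $c$ larger than all the sums $\sum_gv_{hS}^\top V_gv_{hS}$.

Let $A=\sum a_gV_g$ and $B=\sum b_gV_g$ be of the form (1), with $A_K\preceq B_K$ on $\mathcal K$. Fix $h$ with $a_h>0$, and put $S=\{g:b_g\ge a_h/c\}$. If $U_h\not\subset U_S$, then $v=v_{hS}$ gives
$$a_h\le v^\top Av\le v^\top Bv=\sum_{g\notin S}b_g\,v^\top V_gv<a_h ,$$
which is impossible. So $U_h\subset U_S$, and $V_h\preceq c'V_S$ for a constant $c'$ depending only on the design. Therefore $a_hV_h\preceq cc'B$. Summing over $h$ shows that $\mathcal K$ is determining.

Finally, the largest value of $\min_jP(j\in K)$ over random $(h,S)$-free sets is $1/\chi_{hS}$, as one sees by normalizing the weights. This gives the formula for $\kappa$.

(ii) Let $A=\eta'I+Z\Psi'Z^\top$ and $B=\eta I+Z\Psi Z^\top$ satisfy $A_K\preceq B_K$ on $\mathcal K$. A member with dependent rows supports some $v\ne0$ with $Z^\top v=0$, which gives $\eta'\le\eta$. For a member $K$ of rank $r$, let $Y$ be a left inverse of $Z^K$. Then $\Psi'\preceq\Psi+\eta YY^\top$. Together these give
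$$A\preceq B+\eta ZYY^\top Z^\top\preceq(1+\|ZY\|^2)B .$$

If no member has dependent rows, Lemma 6 applies with $V=I$ and $V'=ZZ^\top$.

If no member has rank $r$, choose $w\in\mathbb R^r$ outside the finitely many row spaces of the matrices $Z^K$. Let $P$ be the orthogonal projection onto $w^\perp$. Take $V=ZZ^\top$ and $V'=ZPZ^\top$. The vectors with $V'v=0$ and $Vv\ne0$ are those for which $Z^\top v$ is a nonzero multiple of $w$. They exist, and none is supported on a member, so Lemma 6 applies.

When any $r$ rows are independent, the blind families are thus those whose members have at most $r$ elements. Averaging over $j$ gives $\kappa\ge1-r/p$. A uniformly chosen set of $r$ coordinates gives equality.

(iii) Apply Lemma 6 to the pair $(I,V)$. Deleting one uniformly chosen coordinate then gives $\kappa\le1/p$, and the reverse inequality always holds. ∎

**Proof of Theorem 6.** Consider the usual orthogonal decomposition $\mathbb R^p=\bigoplus_EW_E$ into nonzero interaction spaces, one for each set $E$ of subscripts. We have $U_h=\bigoplus_{E\subset E_h}W_E$. The orthogonal projections $P_h$ onto the $U_h$ commute, and $V_h=(p/q_h)P_h$.

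It follows that $U_h\not\subset U_S$ exactly when $S\subset S_h$. Enlarging $S$ enlarges the family of free sets, so it suffices to consider $S=S_h$. Put $\mathcal N=U_h\cap U_{S_h}^\perp$. This is a space of dimension $\nu_h$, consisting of functions of the $q_h$ levels of effect $h$.

Fixing the subscripts outside $E_h$ divides the coordinates into slices, each with one coordinate per level. Take a nonzero $w\in\mathcal N$, and let $v$ equal $w$ on one slice and $0$ elsewhere. For $g\in S_h$, an element of $U_g$ agrees on that slice with a function $f$ of the subscripts in $E_g\cap E_h$. Since $f\in U_g\cap U_h$, we have $v^\top f=(q_h/p)w^\top f=0$. Also $v^\top w>0$. So $v$ is an $(h,S_h)$-contrast.

By a dimension count, any set of more than $q_h-\nu_h$ coordinates of a slice supports such a vector. Every free set therefore omits at least a fraction $\kappa_h:=\nu_h/q_h$ of the coordinates. Hence every random free set satisfies
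$$\max_jP(j\notin K)\ge\kappa_h . \tag{10}$$

For the reverse inequality, choose $\nu_h$ levels such that an element of $\mathcal N$ vanishing on them is zero. Let $K$ consist of all coordinates at the other levels. If $v$ is supported on $K$ and orthogonal to $U_{S_h}$, then $P_hv$ belongs to $\mathcal N$ and vanishes on the chosen levels. So $P_hv=0$, and $K$ is free.

Permuting the values of each subscript preserves every $U_g$. Applying independent uniform permutations to $K$ gives a random free set with $P(j\notin K)=\kappa_h$ for all $j$. With Theorem 5(i) this proves $\kappa=\min_h\kappa_h$, and Theorem 2 gives the first assertion.

We turn to $\lambda_h$. Suppose $\varepsilon\ge\kappa_h/2$ and fix $t>1$. Put $A=I+sV_{S_h}$ and $B=A+(t-1)P_h$. Then $A\preceq B\preceq tA$, and the two values of $\lambda_h$ are $1$ and $t$. By Lemma 6, for any $\delta>0$ we have $B_K\preceq(1+\delta)A_K$ on all free sets once $s$ is large. Lemma 5, with $\kappa'=\kappa_h$, shows that every estimator has maximum bias at least $\frac12\log t$. Since $t$ is arbitrary, the maximum bias is infinite.

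For $\varepsilon<\kappa_h/2$, use the trimmed mean square
$$\widehat\lambda_h=\min_{\theta,\mathbf D}\frac1n\sum_i\ \min_{z\in U_{S_h}}\big\|(y_i-x_i\theta-z)^{K_i}\big\|^2,\qquad K_i=D_i^c ,$$
where $\mathbf D$ has cost at most $1/2$, computed with $\kappa_h$ in place of $\kappa$. Work on $\Omega_n$ with $n$ large. The space $U_{S_h}^\perp$ is invariant under $\Sigma$, and the eigenvalues of $\Sigma$ on it are at most $\lambda_h$. Taking $\theta=\beta$ and deleting the contaminated cells therefore gives $\widehat\lambda_h\le2p\lambda_h$.

For each set $K$ that is not free, fix a unit contrast $v_K$ supported on it. Put $\alpha=2^{-p}(1/2-\varepsilon/\kappa_h)$. By Lemma 2 and (10), for every allowed $\mathbf D$ some such $K$ is $\alpha$-frequent. Since $v_K\perp U_{S_h}$, the Cauchy-Schwarz inequality and Lemma 1(ii) give
$$\widehat\lambda_h\ge\frac{\alpha^3}{32}\min_Kv_K^\top\Sigma v_K\ge\frac{\alpha^3}{32}\,\lambda_h\min_K\|P_hv_K\|^2 .$$
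The last minimum is positive and depends only on the design. Hence $|\log(\widehat\lambda_h/\lambda_h)|$ is uniformly bounded. ∎
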